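# The Critical Smoothness of Neural Networks That Represent Differentiable Piecewise Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Optimal value functions of nondegenerate linear model predictive control (MPC) are continuously differentiable and piecewise quadratic (PWQ). Relu and maxout neural networks (NNs) with quadratic inputs represent them exactly, but only through a cancellation of kinks. We determine how smooth the activations of an exact representation can be. First, we construct a single scalar activation whose derivative is Hölder continuous with exponent $\sqrt2-1$. With this activation, two hidden layers represent every continuously differentiable PWQ function on a polyhedral partition of a polytope, in every dimension. Second, we show that the exponent is optimal in every dimension $n\ge3$. We give an MPC problem whose value function is not represented by any NN, of any depth or width, whose scalar activations have a larger exponent. The threshold is the same for activations with $k$ inputs if $n>2k$. The method also yields, for every $p>1$ and $n\ge2$, an explicit function of $n$ variables with Hölder smoothness $p$ that is not a superposition of functions of $n-1$ variables with smoothness above $(p+1)/2$. For $p(n-2)>n$, this goes beyond Vitushkin's bound for Hilbert's thirteenth problem.

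**INDEX TERMS** Activation functions, exact representation, neural networks, predictive control, superpositions.

## I. INTRODUCTION

In model predictive control (MPC) with linear dynamics, quadratic cost and polyhedral constraints, the optimal value function (OVF) is piecewise quadratic (PWQ) on a polyhedral partition [1]. Approximate dynamic programming replaces the OVF by a neural network (NN), so it is desirable to use a class of NNs that contains the OVF exactly. Teichrib and Schulze Darup [2] found such a class. They write every continuous PWQ function on a polytope as a difference of two maxima, and hence as a maxout or rectified linear unit (relu) NN with quadratic monomials as additional inputs.

For nondegenerate problems, the OVF is also continuously differentiable [3], and its gradient enters the optimality condition for the control input. The NNs of [2] are differentiable only when the kinks of different neurons cancel. An arbitrarily small change of the weights can therefore cause a gradient error of fixed size. He et al. [4] use squared relu neurons instead, which give a differentiable function for all weights. However, as pointed out in [2], this architecture comes without a representation guarantee. This raises the question of whether an NN can be both differentiable by construction and exact, and if so, how smooth its activations can be.

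Existing representation results do not settle this question. Relu NNs represent all continuous piecewise affine functions [5], and two hidden layers were recently shown to suffice [6], [7]. Piecewise polynomials are treated in [8], [9], again with nondifferentiable activations at hand. Kolmogorov's theorem [10] represents every continuous function by two hidden layers, but its activations are merely continuous and partly depend on the function. Conversely, Vitushkin [11] showed that smooth activations cannot represent all functions of a large smoothness class. His counting argument gives no information on a specific function, or on a family as small as that of PWQ functions.

Our main contribution is a sharp answer. Fix a dimension $n\ge3$ and $0<\alpha\le 1$. NNs with scalar activations of class $C^{1,\alpha}$ represent all continuously differentiable PWQ functions on polytopes in $\mathbb R^n$ if and only if

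$$\alpha\le\sqrt2-1 .$$

At the critical exponent, one fixed activation and two hidden layers suffice, without quadratic inputs. Above it, no choice of activations, depth or width represents the OVF of a simple input-constrained MPC problem. The proof of the negative part also yields a new obstruction for smooth superpositions.

The exponent has a simple origin. At distance $r$ from a corner of the partition, a differentiable PWQ function deviates from a quadratic by a term of order $r^2$. One layer of $C^{1,\alpha}$ neurons produces nonlinear terms of order $r^{1+\alpha}$, each of which depends on few directions. Terms depending on all directions require two nested neurons and have order $r^{(1+\alpha)^2}$. This forces $(1+\alpha)^2\le2$. The main work is to show that two layers suffice at all corners simultaneously.

Several ingredients are borrowed. Difference operators are a standard tool for ridge functions [12]. Our decomposition across scales is in the spirit of Whitney [13], and the use of staircases as addresses goes back to [10]. The merging of countably many functions into one activation follows Maiorov and Pinkus [14].

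Section II collects background, and Section III derives the technical results. Section IV contains the main theorems. Section V discusses examples, and Section VI concludes the paper.

### A. NOTATION

For $\gamma>1$, write $\gamma=d+\alpha$ with an integer $d\ge1$ and $0<\alpha\le1$. The class $\mathcal H^\gamma$ consists of the functions whose derivatives of order $d$ are locally Hölder continuous with exponent $\alpha$. In particular, $\mathcal H^{1+\alpha}=C^{1,\alpha}$. We set $\Delta_vf(x):=f(x+v)-f(x)$. The vector of ones is $\mathbf 1$, the Euclidean norm is $\|\cdot\|$, and $y_+:=\max\{0,y\}$.

## II. PRELIMINARIES AND BACKGROUND

Let $\Omega\subset\mathbb R^n$ be a polytope with nonempty interior that is partitioned into polytopes $\mathcal R^{(1)},\dots,\mathcal R^{(s)}$ with nonempty and disjoint interiors. We consider functions

$$\varphi(x)=\varphi^{(i)}(x)\quad\text{if } x\in\mathcal R^{(i)}\tag{1}$$

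with polynomials $\varphi^{(i)}$. We call $\varphi$ a *$C^1$ spline* if any two of these polynomials have equal values and gradients on the intersection of their regions. It is a *$C^1$ PWQ function* if, in addition, all degrees are at most two.

### A. NEURAL NETWORKS

The negative results hold for a broad class of NNs. An *NN of arity $k$* is a finite list of neurons

$$\eta_i=g_i(z_i),\qquad g_i:\mathbb R^k\to\mathbb R,\tag{2}$$where $z_i$ is an affine function of $(x,\eta_1,\dots,\eta_{i-1})$. Its output $\Phi(x)$ is an affine function of $x$ and all neurons. Depth, width and skip connections are unrestricted, and every neuron may have its own activation $g_i$.

Every polynomial is a linear combination of powers of affine functions. Hence, (2) also covers polynomial inputs such as those in [2], and products of neurons, at no cost in smoothness.

The positive result for PWQ functions only needs the standard topology

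$$\Phi(x)=W^{(3)}\sigma\Big(W^{(2)}\sigma\big(W^{(1)}x+v^{(1)}\big)+v^{(2)}\Big)+v^{(3)},\tag{3}$$

where a scalar function $\sigma$ acts componentwise.

### B. SMOOTH SUPERPOSITIONS

Every superposition of functions of $k$ variables is an NN of arity $k$. Vitushkin's theorem [11], [15, Ch. 11] states that if $p,\gamma>1$ and

$$\frac np>\frac k\gamma,\tag{4}$$

then some $\mathcal H^p$ function of $n$ variables is not a superposition of $\mathcal H^\gamma$ functions of $k$ variables. We use this result only for comparison.

### C. MODEL PREDICTIVE CONTROL

Linear MPC minimizes

$$x(N)^\top Px(N)+\sum_{j=0}^{N-1}\Big(x(j)^\top Qx(j)+u(j)^\top Ru(j)\Big)$$

subject to $x(0)=x$, $x(j+1)=Ax(j)+Bu(j)$ and polyhedral constraints. If the problem is strictly convex and the active constraints are always linearly independent, the OVF is a $C^1$ PWQ function on every full-dimensional polytope in the interior of the feasible set [1], [3].

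We will use the instance with $N=1$, $A=B=Q=P=I_n$, $R=I_n+\mathbf 1\mathbf 1^\top$, and the constraint $u\in[-1,1]^n$. With $H:=2I_n+\mathbf 1\mathbf 1^\top$, its OVF is

$$V(x)=2\|x\|^2+\min_{u\in[-1,1]^n}\big(u^\top Hu+2x^\top u\big).\tag{5}$$

The minimizer $u^*(x)$ is unique, continuous and piecewise affine, and $\nabla V(x)=4x+2u^*(x)$. Thus, $V$ is a $C^1$ PWQ function, and it even belongs to $C^{1,1}$.

Let $\bar x:=-H\mathbf 1$, and substitute $x=\bar x+y$ and $u=\mathbf 1-\zeta$. For small $y$, the bounds $\zeta\le2\cdot\mathbf 1$ are inactive, and we obtain

$$V(\bar x+y)=(\text{quadratic in }y)+\Psi(y),\qquad \Psi(y):=\min_{\zeta\ge0}\big(\zeta^\top H\zeta-2y^\top\zeta\big).\tag{6}$$

The function $\Psi$ is positively homogeneous of degree two.

## III. SMOOTH NEURONS AND POLYHEDRAL CORNERS

We first derive conditions that every smooth NN satisfies. Afterwards, we decompose $C^1$ splines into terms that two layers can realize.

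### A. NECESSARY CONDITIONS

We call $f:\mathbb R^n\to\mathbb R$ *irreducible* if $\Delta_{v_1}\cdots\Delta_{v_M}f\not\equiv0$ for every $M$ and all nonzero vectors $v_1,\dots,v_M$.

**Lemma 1:** Every nonzero function that vanishes outside the nonnegative orthant is irreducible. The function $\Psi$ in (6) is irreducible.

*Proof:* Let $f\not\equiv0$ vanish outside a translate of the orthant, and let $v\ne0$. Then $\Delta_vf$ also vanishes outside such a translate. If $\Delta_vf\equiv0$, then $f$ would be nonzero on a progression $x+\mathbb Zv$, but no translate of the orthant contains one. The first claim follows by induction.

For $S\subseteq\{1,\dots,n\}$, let $y_S$ arise from $y$ by setting the entries outside $S$ to zero. Define

$$f(y):=\sum_S(-1)^{n-|S|}\Psi(y_S).$$

Suppose that $y_i\le0$. Since $H$ has nonnegative entries, setting $\zeta_i=0$ does not increase the objective in (6). Hence, $\Psi(y_S)=\Psi(y_{S\setminus\{i\}})$ for all $S$, and $f(y)=0$. Moreover, $\Psi(\mathbf 1_S)=-1+2/(2+|S|)$, which gives

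$$f(\mathbf 1)=2(-1)^n\int_0^1t(1-t)^n\,dt\ne0.$$

Thus, $f$ is irreducible. Every term of $f-\Psi$ is independent of some coordinate, so $\Delta_{e_1}\cdots\Delta_{e_n}$ annihilates $f-\Psi$, where the $e_i$ are the unit vectors. A product of differences annihilating $\Psi$ would therefore extend to one annihilating $f$. ■

The next lemma shows that, up to a certain order, a deep NN looks like a shallow one.

**Lemma 2:** Let $\Phi$ be an NN of arity $k$ with activations in $\mathcal H^\gamma$, and let $x_0\in\mathbb R^n$. Then, as $y\to0$,

$$\Phi(x_0+y)=\sum_iP_i(y)\,\rho_i(L_iy)+O(\|y\|^{2\gamma-1})\tag{7}$$

with finitely many polynomials $P_i$, functions $\rho_i$ and matrices $L_i\in\mathbb R^{k\times n}$. If $\gamma\le2$, then also

$$\Phi(x_0+y)=\sum_i\tilde\rho_i(\tilde L_iy)+O(\|y\|^{\gamma^2})\tag{8}$$

with finitely many functions $\tilde\rho_i$ and matrices $\tilde L_i\in\mathbb R^{2k\times n}$.

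*Proof:* Write $r:=\|y\|$. Both claims follow by induction over the neurons. The induction hypotheses below hold for the inputs and are preserved by affine combinations.

For (7), we claim that every neuron equals a polynomial plus a remainder that is $O(r^\gamma)$ and has the form (7). Consider a neuron $g(z)$ with $z=z_0+P(y)+E(y)$, where $P$ is polynomial, $P(0)=0$, and $E$ is a vector of such remainders. Write $g(z_0+\cdot)=T+\rho$, where $T$ is the Taylor polynomial of degree $d$ and $\gamma=d+\alpha$. Then $\rho(w)=O(\|w\|^\gamma)$ and $\nabla\rho(w)=O(\|w\|^{\gamma-1})$. Consequently,

$$g(z)=T(P)+\nabla T(P)^\top E+\rho(P)+O(r^{2\gamma-1}).$$

Here, $T(P)$ is a polynomial, and the other terms are $O(r^\gamma)$. The second term has the form (7). Let $Ly$ be the linear part of $P$. Since $P-Ly=O(r^2)$, Taylor's formula at $Ly$ gives

$$\rho(P)=\sum_{|\beta|\le d}\frac{(P-Ly)^\beta}{\beta!}\,\partial^\beta\rho(Ly)+O(r^{2\gamma}),$$

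which also has the form (7).

For (8), we claim that every neuron equals an affine function plus $E_1+E_2+O(r^{\gamma^2})$. Here, $E_1=O(r^\gamma)$ is a finite sum of functions of $k$ linear forms each, and $E_2=O(r^{2\gamma-1})$ is a finite sum of functions of $2k$ linear forms each. Let $z=z_0+Ly+E$ with $E=E_1+E_2+O(r^{\gamma^2})$. As $\gamma\le2\gamma-1\le\gamma^2$, we have $E=O(r^\gamma)$. Now $T$ is affine, and the Hölder continuity of $\nabla\rho$ yields

$$g(z)=T(Ly+E)+\rho(Ly)+\nabla\rho(Ly)^\top E+O(r^{\gamma^2}).$$

The term $\rho(Ly)$ is of the first kind, and $\nabla\rho(Ly)^\top E_1$ is of the second kind. Finally, $\nabla\rho(Ly)^\top(E-E_1)=O(r^{3\gamma-2})$, and $3\gamma-2\ge\gamma^2$ for $1<\gamma\le2$. ■

**Lemma 3:** Let $\Phi$ be as in Lemma 2. Assume that, near $y=0$, the function $\Phi(x_0+y)$ is the sum of a polynomial and an irreducible function $f$ that is positively homogeneous of degree $p$.

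1. If $k<n$, then $2\gamma-1\le p$.
2. If $2k<n$ and $\gamma\le2$, then $\gamma^2\le p$.

*Proof:* Use (7) in the first case and (8) in the second, and let $e$ be the exponent in the error term. Every matrix in the expansion has a nonzero kernel vector. List each of these vectors more often than the degree of any polynomial involved, and add one further nonzero vector equally often. Call the list $v_1,\dots,v_M$.

For every $r>0$, the operator $D_r:=\Delta_{rv_1}\cdots\Delta_{rv_M}$ annihilates the polynomial and all terms of the sum in the expansion. For fixed $y$ and $r\to0$, this gives

$$r^p\,(D_1f)(y)=(D_rf)(ry)=O(r^e).$$

If $e>p$, then $D_1f\equiv0$, which contradicts irreducibility. ■

### B. DECOMPOSITION ACROSS SCALES

In this subsection, $\gamma=\sqrt2$. We fix an integer $m\ge1$, which will be the number of hyperplanes of the partition, and set

$$\Lambda:=32(m+1),\qquad\lambda:=\Lambda^\gamma,\qquad t_j:=\Lambda^{-j}.$$

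The choice of $\gamma$ enters through the identity

$$t_j^2=(\lambda^{-j})^\gamma.\tag{9}$$

Suppose that a function $g$ vanishes on $(-\infty,0]$, is $C^\infty$ on $(0,\infty)$, and satisfies

$$|g^{(i)}(y)|\le Cy^{\gamma-i}\qquad\text{for } y>0,\ i=0,1,2.\tag{10}$$

Then $g\in\mathcal H^\gamma$. Indeed, for $0\le y<y'$, one bounds $|g'(y')-g'(y)|$ by the estimate for $g'$ if $y'\ge2y$, and by the estimate for $g''$ otherwise. Condition (10) holds in particular if $g$ is *self-similar*, i.e., if $g(\Lambda y)=\lambda g(y)$.

For a $C^\infty$ function $\omega$ with compact support in $(0,\infty)$, the function

$$\omega^\#(y):=\sum_{j\in\mathbb Z}\lambda^{-j}\omega(y/t_j)$$

is self-similar. We fix two self-similar functions that vanish on $(-\infty,0]$ and are $C^\infty$ on $(0,\infty)$:

- The *staircase* $a$ is nondecreasing and equals $1$ on $[2,\Lambda]$. Thus, $0\le a(y)\le1/\lambda$ for $y\le1$, and $a(y)\ge1$ for $y\ge2$.
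- The function $b:=b_0^\#$ is generated by a $C^\infty$ function $b_0$ with values in $[0,1]$ that is supported in $[1/2,4]$ and equals $1$ on $[1,2]$. Thus, $b\ge0$ everywhere, $b\le1$ on $(-\infty,1]$, and $b=1$ on $[1,2]$.

From $b$, we build the two step functions

$$\tilde h(y):=\begin{cases}1-b(y)&\text{if }y\le1,\\0&\text{if }y\ge1,\end{cases}\qquad h(y):=\frac{\lambda\tilde h(y)-\tilde h(\Lambda y)}{\lambda-1}.\tag{11}$$

Since $b(\Lambda y)=\lambda b(y)$, we have $h=1$ on $(-\infty,1/\Lambda]$. Moreover, $h=0$ on $[1,\infty)$, and $h$ is $C^\infty$.

A *window* is a $C^\infty$ function supported in $[8,22]$. An *elementary series* is a function

$$F(x)=\sum_{j\ge0}t_j^2\,\omega_1\!\Big(\frac{\nu_1(x)}{t_j}\Big)\,\omega_2\!\Big(\frac{\nu_2(x)}{t_j}\Big)\prod_{i=1}^q\tilde h\Big(\frac{\kappa_i(x)}{t_j}\Big)\tag{12}$$

with windows $\omega_1,\omega_2$, affine functions $\nu_i,\kappa_i$, and $0\le q\le m$. At every point, at most one term is nonzero.

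**Lemma 4:** Let $\varphi$ be a $C^1$ spline whose regions have their facets on $m$ hyperplanes. Then, on $\Omega$,

$$\varphi=\varphi_0+\sum_eP_eF_e\tag{13}$$

with finitely many polynomials $P_e$ and elementary series $F_e$. The function $\varphi_0$ is a polynomial in $x$ and $h(\ell_1(x)),\dots,h(\ell_m(x))$, where the $\ell_i$ are affine. The windows come from a finite list that depends only on $m$. If $\varphi$ is PWQ, the $P_e$ are constants.

*Proof:* Let the hyperplanes be $\{\ell_i=0\}$.

*Step 1: A polynomial for every sign pattern.* For $\tau\in\{-,+\}^m$, let

$$\mathcal C_\tau:=\{x\in\Omega\mid\tau_i\ell_i(x)\ge0\text{ for all }i\}.$$

Suppose that $\mathcal C_\tau$ is nonempty. A point $z$ of its relative interior lies in some full-dimensional $\mathcal C_{\tau'}$. If $\ell_i(z)=0$, then $\ell_i$ vanishes on $\mathcal C_\tau$, and otherwise $\tau_i=\tau_i'$. Hence, $\mathcal C_\tau\subseteq\mathcal C_{\tau'}$, and the latter set lies in one region. Let $\pi_\tau$ be the polynomial of that region. Then $\pi_\tau$ and $\varphi$ have equal values and gradients on $\mathcal C_\tau$. If $\mathcal C_\tau$ is empty, put $\pi_\tau:=0$.

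Let $\tau^\pm$ arise from $\tau$ by setting its $i$-th entry to $\pm$, and let $\mathcal D_{i,\tau}:=\mathcal C_{\tau^+}\cap\mathcal C_{\tau^-}$. This set is given by the case $t=0$ of

$$x\in\Omega,\qquad|\ell_i(x)|\le t,\qquad\tau_{i'}\ell_{i'}(x)\ge-t\quad(i'\ne i).\tag{14}$$

Multiply all $\ell_i$ by a large constant. By compactness, we can then assume that (14) has no solution for $t\le1$ whenever $\mathcal D_{i,\tau}$ is empty. If $\mathcal D_{i,\tau}$ is nonempty, Hoffman's bound [16] provides a constant $C$, independent of $t$, such that

$$\operatorname{dist}(x,\mathcal D_{i,\tau})\le Ct\quad\text{for all solutions of (14).}\tag{15}$$

*Step 2: Telescoping.* Put $h_-:=h$ and $h_+:=1-h$, and define

$$\varphi_j(x):=\sum_\tau\pi_\tau(x)\prod_{i=1}^mh_{\tau_i}\big(\ell_i(x)/t_j\big).$$

For fixed $x\in\Omega$ and large $j$, the value $h(\ell_i(x)/t_j)$ is $1$ if $\ell_i(x)\le0$ and $0$ otherwise. Thus, $\varphi_j(x)=\varphi(x)$ for large $j$, and

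$$\varphi=\varphi_0+\sum_{j\ge0}(\varphi_{j+1}-\varphi_j).$$

The function $\omega(y):=h(\Lambda y)-h(y)$ is supported in $[\Lambda^{-2},1]$. Changing the factors from scale $t_j$ to scale $t_{j+1}$ one at a time gives

$$\varphi_{j+1}-\varphi_j=\sum_{i=1}^m\ \sum_{\tau:\,\tau_i=+}(\pi_{\tau^-}-\pi_{\tau^+})\,\omega(\ell_i/t_j)\,\Pi_{i,\tau,j},\tag{16}$$

where

$$\Pi_{i,\tau,j}:=\prod_{i'<i}h_{\tau_{i'}}(\Lambda\ell_{i'}/t_j)\prod_{i'>i}h_{\tau_{i'}}(\ell_{i'}/t_j).$$

If $\omega(\ell_i/t_j)\Pi_{i,\tau,j}\neq0$ at $x\in\Omega$, then $x$ satisfies (14) with $t=t_j$. In particular, we may drop all pairs $(i,\tau)$ for which $\mathcal D_{i,\tau}$ is empty.

*Step 3: The jumps are of second order.* Fix a remaining pair and write $\mathcal D:=\mathcal D_{i,\tau}$. By Step 1, the polynomial $\pi_{\tau^-}-\pi_{\tau^+}$ and its gradient vanish on $\mathcal D$, and hence on the affine hull of $\mathcal D$. In affine coordinates adapted to this hull, every monomial thus contains at least two normal coordinates, counted with multiplicity. By polarization, $\pi_{\tau^-}-\pi_{\tau^+}$ is a finite sum of terms $P\mu^2$, where $P$ is a polynomial and $\mu$ is an affine function vanishing on $\mathcal D$. In the PWQ case, $P$ is constant.

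By (15), there is an $\eta>0$ such that, for all $j$,

$$|\eta\mu(x)|\le t_j\quad\text{for all } x\in\Omega \text{ with }\omega(\ell_i/t_j)\,\Pi_{i,\tau,j}\ne0.\tag{17}$$

*Step 4: Windows.* Using a smooth partition of unity, split $\omega(y)$ into finitely many terms $\omega_1(cy)$ with $c>0$ and $\omega_1$ supported in $[10,20]$. Each term is nonzero only where $\omega$ is, and the splitting depends only on $m$. Fix one term and put $\nu:=c\ell_i$. Let $\psi$ be a fixed window with $\psi(y)=y^2$ on $[9,21]$. Wherever $\omega_1(\nu/t_j)\Pi_{i,\tau,j}\ne0$ in $\Omega$, (17) implies

$$2\eta^2\mu^2=t_j^2\Big[\psi\Big(\frac{\nu+\eta\mu}{t_j}\Big)+\psi\Big(\frac{\nu-\eta\mu}{t_j}\Big)-2\psi\Big(\frac{\nu}{t_j}\Big)\Big].$$

Insert this identity into (16), expand $\Pi_{i,\tau,j}$ using $h_+=1-h$ and (11), and sum over $j$. This yields (13). ■

It remains to evaluate (12) with finitely many neurons. There are two difficulties. The first layer does not know which scale is active, and the arguments $\kappa_i$ may be much larger than that scale. We let the staircase transmit the scale to the second layer, which multiplies by taking a mixed difference.

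**Lemma 5:** Every elementary series is an NN with two hidden layers and scalar activations in $\mathcal H^{\sqrt2}$. The activations come from a finite list that depends only on $m$, $q$ and the windows.

*Proof:* After scaling, we may assume $|\omega_1|,|\omega_2|\le1$. Put $w_i:=\omega_i^\#$ and $\varepsilon:=1/(8(m+2))$. Let $G$ be a $C^\infty$ function supported in $[3/2,5/2]$ that equals $y^{q+2}/(q+2)!$ on $[7/4,9/4]$.

For $I\subseteq\{1,2\}$ and $J\subseteq\{1,\dots,q\}$, define the following functions of $\nu\in\mathbb R^2$ and $\kappa\in\mathbb R^q$:

$$Z_{I,J}:=a(\nu_1)+a(\nu_2)+3\sum_{i=1}^qa(\kappa_i)+\varepsilon\sum_{i\in I}w_i(\nu_i)+\varepsilon\sum_{i\notin J}b(\kappa_i),$$

$$K(\nu,\kappa):=\sum_{I,J}(-1)^{q+|I|+|J|}\,G\big(Z_{I,J}+\varepsilon|J|\big).$$

The function $K$ is a mixed difference of $G$ of order $q+2$. Its increments are $\varepsilon w_1(\nu_1)$, $\varepsilon w_2(\nu_2)$ and $\varepsilon(1-b(\kappa_i))$ for $i=1,\dots,q$. We claim that

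$$K(\nu,\kappa)=\varepsilon^{q+2}\,\omega_1(\nu_1)\,\omega_2(\nu_2)\prod_{i=1}^q\tilde h(\kappa_i).\tag{18}$$

If some $w_i(\nu_i)=0$ or some $\kappa_i\in[1,2]$, then an increment vanishes and both sides are zero. Otherwise, there are unique integers $j_1,j_2$ with $\nu_i/t_{j_i}\in[8,22]$. They satisfy $a(\nu_i)=\lambda^{-j_i}$ and $|w_i(\nu_i)|\le\lambda^{-j_i}$. Thus, $\nu_i$ contributes a number between $(1-\varepsilon)\lambda^{-j_i}$ and $(1+\varepsilon)\lambda^{-j_i}$ to each argument of $G$, and the contributions of the $\kappa_i$ are nonnegative.

If some $\kappa_i>2$ or some $j_i<0$, then all arguments of $G$ exceed $5/2$, and both sides of (18) vanish. We may therefore assume $\kappa_i<1$ and $j_i\ge0$ for all $i$. The total contribution of the $\kappa_i$ is then at most $3m/\lambda+m\varepsilon$, and

$$3m/\lambda+(m+2)\varepsilon\le7/32.$$

Two cases remain.

- If $j_1>0$ or $j_2>0$, all arguments are at most $1+1/\lambda+7/32\le5/4$. Both sides vanish again.
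- If $j_1=j_2=0$, all arguments lie in $[7/4,9/4]$. There, the mixed difference of $G$ equals the product of the increments. Since $w_i(\nu_i)=\omega_i(\nu_i)$ and $1-b(\kappa_i)=\tilde h(\kappa_i)$, this is (18).

Now define the activations of the second layer by

$$G_i(y):=\sum_{j\ge0}t_j^2\,G(\lambda^jy+\varepsilon i),\qquad i=0,\dots,q.$$

The $j$-th term is supported in $\lambda^{-j}[1,5/2]$, so the supports are disjoint. By (9), each $G_i$ satisfies (10) and hence belongs to $\mathcal H^\gamma$.

Self-similarity gives $\lambda^jZ_{I,J}(\nu,\kappa)=Z_{I,J}(\nu/t_j,\kappa/t_j)$. Together with (18), we obtain

$$\sum_{I,J}(-1)^{q+|I|+|J|}\,G_{|J|}\big(Z_{I,J}(\nu(x),\kappa(x))\big)=\sum_{j\ge0}t_j^2\,K\Big(\frac{\nu(x)}{t_j},\frac{\kappa(x)}{t_j}\Big)=\varepsilon^{q+2}F(x).$$

The left-hand side is an NN with activations $a,b,w_1,w_2$ in the first hidden layer and $G_0,\dots,G_q$ in the second. ■

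## IV. REPRESENTATION OF PWQ FUNCTIONS BY SMOOTH NEURAL NETWORKS

### A. EXACT REPRESENTATION AT THE CRITICAL EXPONENT

**Theorem 6:** There is a function $\sigma:\mathbb R\to\mathbb R$ whose derivative is bounded and Hölder continuous with exponent $\sqrt2-1$, and which has the following property. For every $n$, every $C^1$ PWQ function of the form (1) coincides on $\Omega$ with an NN of the form (3). Every $C^1$ spline of the form (1), of any degree, coincides on $\Omega$ with a feed-forward NN with three hidden layers and activation $\sigma$.

*Proof:* We first allow different activations. The function $\varphi_0$ in (13) is a linear combination of powers of affine functions of $x$ and the $h(\ell_i)$. It is therefore an NN with the identity and $h$ in the first layer and powers in the second. If $\varphi$ is PWQ, Lemmas 4 and 5 now give an NN with two hidden layers.

For a general spline, two layers compute $\varphi_0$ and the $F_e$, while identity neurons pass on $x$. A third layer of powers evaluates the polynomial $\varphi_0+\sum_eP_eF_e$ in these quantities.

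All activations used belong to a countable family $\mathcal L\subset\mathcal H^{\sqrt2}$ that does not depend on $\varphi$ or $n$. It consists of the powers and finitely many functions for each $m$. Enumerate the pairs in $\mathcal L\times\{1,2,\dots\}$ as $(g_e,r_e)$ with $e\ge1$. Let $\chi$ be a $C^\infty$ function supported in $[-3/2,3/2]$ that equals $1$ on $[-1,1]$, and set

$$\sigma(y):=\sum_{e\ge1}c_e\,\chi(y-4e)\,g_e\big(r_e(y-4e)\big).$$

Choose $c_e>0$ so small that the derivative of the $e$-th term has supremum norm and Hölder constant at most $2^{-e}$. Then $\sigma$ has the stated regularity, and

$$g_e(y)=c_e^{-1}\sigma(y/r_e+4e)\qquad\text{for }|y|\le r_e.$$

Since $\Omega$ is compact, every neuron is evaluated on a bounded interval. Hence, it can be replaced by a neuron with activation $\sigma$. ■

### B. LIMITS OF SMOOTH ACTIVATIONS

**Theorem 7:** Let $0<\alpha\le1$. The OVF $V$ in (5) does not coincide, on any neighbourhood of $\bar x$, with an NN of arity $k$ in any of the following cases:

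1. $n>2k$, and all activations are in $C^{1,\alpha}$ with $\alpha>\sqrt2-1$.
2. $n>k$, and all activations are in $C^{1,\alpha}$ with $\alpha>1/2$.
3. $n>k$, and the NN has input $x$ and one hidden layer with arbitrary activations.

*Proof:* By (6) and Lemma 1, we can apply Lemma 3 with $f=\Psi$, $p=2$ and $\gamma=1+\alpha$. It yields $(1+\alpha)^2\le2$ if $n>2k$, and $1+2\alpha\le2$ if $n>k$. This excludes the first two cases. In the third case, the expansion (7) holds with zero error, so the argument of Lemma 3 contradicts the irreducibility of $\Psi$. ■

The statement is local. It therefore persists if state and terminal constraints are added that are inactive near $\bar x$. Combining the two theorems gives our main result.

**Corollary 8:** Let $n>2k$ and $0<\alpha\le1$. NNs of arity $k$ with activations in $C^{1,\alpha}$ represent all $C^1$ PWQ functions on polytopes in $\mathbb R^n$ if and only if $\alpha\le\sqrt2-1$. In this case, two hidden layers with one scalar activation suffice, and one hidden layer does not.

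Lemma 3 is not restricted to $\gamma\le2$ in its first part, which has the following consequence for superpositions.

**Theorem 9:** Let $n\ge2$ and $p>1$. The function

$$f_p(x):=\frac{\prod_{i=1}^n(x_i)_+^{\,p}}{\|x\|^{(n-1)p}},\qquad f_p(0):=0,$$

belongs to $\mathcal H^p$. If $\gamma>(p+1)/2$, then $f_p$ is not a superposition of $\mathcal H^\gamma$ functions of $n-1$ variables on any neighbourhood of the origin.

*Proof:* Write $p=d+\alpha$. Away from the origin, $f_p$ belongs to $\mathcal H^p$. It is positively homogeneous of degree $p$, so its derivatives up to order $d$ extend continuously by zero to the origin. Those of order $d$ are homogeneous of degree $\alpha$ and locally $\alpha$-Hölder away from the origin. By scaling, they are $\alpha$-Hölder on $\mathbb R^n$.

By Lemma 1, $f_p$ is irreducible. The claim follows from the first part of Lemma 3. ■

For $k=n-1$, condition (4) requires $\gamma>(n-1)p/n$. Theorem 9 covers a strictly larger range if $p(n-2)>n$. In the setting of Hilbert's problem, where $n=3$ and $k=2$, it lowers the bound from $2p/3$ to $(p+1)/2$ for all $p>3$. Thus, comparing the ratios in (4) does not decide whether a superposition exists. We are not aware of an earlier result of this kind.

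## V. EXAMPLES

### A. SENSITIVITY TO THE WEIGHTS

On $[-1,1]$, the function $\varphi(x)=x_+^2$ has the representation

$$\varphi(x)=\max\{0,x^2+2x\}-\max\{0,2x\}$$

of the type introduced in [2]. Replace $2x$ in the second maximum by $2x+\delta$ with $0<\delta<1$. The derivative then changes by $2$ on $(-\delta/2,0)$, however small $\delta$ is.

This effect cannot occur in Theorem 6. As a composition of $C^{1,\sqrt2-1}$ maps, the NN has this regularity jointly in $x$ and its parameters $\theta$. If $\theta^*$ represents $\varphi$, there is thus a constant $C$ such that

$$\max_{x\in\Omega}\|\nabla_x\Phi(x,\theta)-\nabla\varphi(x)\|\le C\,\|\theta-\theta^*\|^{\sqrt2-1}$$

for all $\theta$ with $\|\theta-\theta^*\|\le1$.

### B. COMMON SMOOTH ACTIVATIONS

The activations tanh, softplus, GELU, SiLU, squared relu and Huber all belong to $C^{1,1}$. By Theorem 7, no NN built from them represents the OVF (5), already for $n=2$ states. Additional layers, quadratic inputs and products of neurons do not change this.

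In particular, the one-hidden-layer architecture of [4], a quadratic plus a weighted sum of squared relu neurons, cannot represent every differentiable OVF. This confirms the concern raised in [2]. The obstruction is caused by constraints that become active at the same state and are coupled through the cost.

## VI. CONCLUSION AND SUMMARY

We determined how smooth the activations of an NN can be if it is to represent all $C^1$ PWQ functions exactly. One activation of class $C^{1,\sqrt2-1}$ and two hidden layers suffice in every dimension (Theorem 6). For $n\ge3$, scalar activations with any larger Hölder exponent fail on the OVF of a one-step MPC problem, regardless of depth and width (Theorem 7). The same local analysis gives explicit functions that are not smooth superpositions, in a range that Vitushkin's theorem does not fully cover (Theorem 9).

The positive result concerns expressiveness only. Its activation oscillates on infinitely many scales, and the width of the construction is exponential in the number of hyperplanes. We make no claim about training. For scalar activations in dimension $n=2$, our results leave the exponents $\sqrt2-1<\alpha\le1/2$ undecided.
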